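# The Price of a Thin Margin in Euclidean Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial contextual bandits with $K$ actions and $T$ trials in a fixed euclidean dimension $d$. The decision boundary of the comparator is covered by $N$ balls, and a trial is held out if its context lies in one of these balls enlarged by a factor $\xi$. The hierarchical nearest neighbour algorithm is near optimal for constant $\xi>1$, whilst learning is impossible at $\xi=1$. We ask how fast the regret must grow as $\xi$ tends to $1$. Suppose that the radii are at most $1/8$, and that they and $\xi-1$ are at least inverse polynomial in $T$. We give an inefficient algorithm whose regret, when tuned, exceeds the number of held out trials by $\tilde{\mathcal O}(\sqrt{N(\xi-1)^{-\kappa}KT})$ for every $\kappa>\kappa_d^+$. For large enough $N$ and $T$ we prove a lower bound of the same form with exponent $\kappa_d^-$. Both exponents are $d/2-\sqrt d+\mathcal O(1)$, and both equal $(\sqrt{d+1}-1)^2/2$ when $d+1$ is a perfect square. The existing analysis gives exponent $d$. Our results follow from new bounds on the number of voids in a union of balls that survive a slight enlargement.

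## 1 Introduction

We consider a learner who, on each trial, receives a context from a euclidean ball, selects an action, and sees the loss of that action only. Pasteris et al. (TMLR) designed the algorithm HNN for this problem and measured the complexity of a comparator policy by covering its decision boundary with $N$ balls. Let $\mathcal M$, the *margin*, be the set of trials whose contexts lie in these balls after each is enlarged by a factor $\xi$. For constant $\xi>1$ they showed that tuned HNN has regret at most $|\mathcal M|+\tilde{\mathcal O}(\sqrt{NKT})$, and gave an almost matching lower bound. They also showed that at $\xi=1$ every algorithm can be forced into linear regret with two balls and an empty margin.

These results leave open the cost of making the margin thin. A smaller $\xi$ holds out fewer trials, but the constant in the regret grows. Tracking it through the analysis of HNN replaces $N$ by $N(\xi-1)^{-d}$, whereas the known lower bound does not grow at all.

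In this paper we show that the correct exponent is $d/2-\sqrt d+\mathcal O(1)$, for covers with radii between an inverse polynomial in $T$ and $1/8$. We determine it exactly when $d\le 2$ and when $d+1$ is a perfect square. It is $0$ in the plane, $1/2$ in dimension $3$, and $2$ in dimension $8$. In all other dimensions our two bounds differ by less than $3/4$. The lower bound needs $N$ and $T$ to be polynomially large in $1/(\xi-1)$, and the algorithm behind the upper bound is not computationally efficient.

The cause is geometric. A union of $N$ balls can enclose far more than $N$ voids, and the comparator can use an unrelated action in each. Learner must solve a separate bandit problem in every void that is not filled by the enlargement. Most of our work goes into counting these voids.

### 1.1 Additional Related Work

HNN builds on the nearest neighbour algorithm of Pasteris et al. (2023). From the bandit literature we need only the EXP4 algorithm and the multi-armed lower bound, both due to Auer et al. (2002).

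Edelsbrunner & Pach (2024) proved that the maximum number of voids of $N$ balls in $\mathbb R^d$ is $\Theta(N^{\lceil d/2\rceil})$. Their examples develop Lenz's construction of points on orthogonal circles. Our construction is in the same tradition, but uses about $\sqrt d$ orthogonal spheres, each of dimension about $\sqrt d$.

The closest geometric work is that of Edelsbrunner et al. (2024). They proved that, for unit balls and fixed $\xi$, only $\mathcal O(N)$ holes of each dimension survive enlargement, and noted that this also follows from work on sparse filtrations, such as that of Sheehy (2013). For voids their constant is of order $(\xi-1)^{-d(d-1)}$, and they asked whether this dependence can be improved. Theorem 5.1 improves it for voids. It says nothing about holes of lower dimension, and our lower bound does not use congruent balls.

Our upper bound starts from the duality between power diagrams and weighted Delaunay triangulations (Aurenhammer, 1987; Edelsbrunner, 1995). It rescales vectors to equalise their leverage scores, an idea of Barthe (1998) and Forster (2002). Lemma B.6 is an entropy version of the double counting of Kővári et al. (1954). The weighted chain rule in Lemma B.10 was inspired by the lower bound of Albanese et al. (1996) for priority encoding.

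### 1.2 Notation

We write $[n]:=\{1,\dots,n\}$, and $[\![P]\!]$ for the indicator of a predicate $P$. The closed ball with centre $v$ and radius $r$ is $\mathcal B(v,r)$, and its *$\xi$-enlargement* is $\mathcal B(v,\xi r)$. Entropy and mutual information, in nats, are $\mathsf H$ and $\mathsf I$. Implicit constants may depend on $d$ and on quantities that a statement fixes. The symbol $\tilde{\mathcal O}$ also hides powers of $\ln(KT)$. Appendix A tabulates the main symbols.

## 2 Problem Description

We use the euclidean bandit problem of Pasteris et al. (TMLR). Let $K,T\ge2$ and $\mathcal X:=\mathcal B(0,1/2)\subseteq\mathbb R^d$. Before play, Nature fixes contexts $x_1,\dots,x_T\in\mathcal X$ and, for each trial $t$ and action $a$, a distribution from which a loss $\ell_{t,a}\in[0,1]$ is drawn. On trial $t$:

1. Learner sees the distances from $x_t$ to the earlier contexts.
2. Learner selects $a_t\in[K]$, possibly at random.
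3. Learner sees $\ell_{t,a_t}$.

A *policy* is a vector $\boldsymbol y\in[K]^T$ that gives equal actions to equal contexts. The *regret* against it is:
$$R(\boldsymbol y):=\sum_{t\in[T]}\mathbb E[\ell_{t,a_t}-\ell_{t,y_t}].$$
A set of balls is a *boundary cover* of $\boldsymbol y$ if some $\tilde y:\mathcal X\to[K]$, with $\tilde y(x_t)=y_t$ for all $t$, is locally constant at every point of $\mathcal X$ outside the balls. Given a cover and $\xi>1$, the *margin* $\mathcal M$ is the set of trials whose contexts lie in the $\xi$-enlargement of one of its balls.

## 3 The Algorithm

The algorithm takes parameters $C>0$ and $\rho>0$.

It first recovers coordinates. It places $x_1$ at the origin, and each later context at a point of $\mathbb R^d$ consistent with the revealed distances, chosen by a fixed rule. An isometry between finite subsets of $\mathbb R^d$ extends to all of $\mathbb R^d$. Hence this is always possible, and the final placement is an isometric image of the true contexts.

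Let $\zeta:=c_0T^{-2C}$ for a small enough constant $c_0>0$. A *grid point* is a point of $\zeta\mathbb Z^d$ of norm at most $6$. A *grid ball* is centred at a grid point and has radius in $\zeta\mathbb N\cap(0,1]$. An *expert of size $n$* is a list of $n$ items, each either a grid ball or a grid point labelled with an action. Given a context, the expert finds the first of its points that is connected to the context in the complement of its balls, and recommends that point's label. If there is no such point it recommends action $1$.

For each $n\in[T]$ we spread prior mass $1/T$ uniformly over the experts of size $n$. We run EXP4, with importance weighted losses and learning rate $\gamma:=\rho/\sqrt{KT}$. Its standard guarantee is that the expected regret against an expert of prior mass $P$ is at most $\ln(1/P)/\gamma+\gamma KT/2$. Against an expert of size $n$ this is:
$$\tilde{\mathcal O}\left(\left(\rho+\frac n\rho\right)\sqrt{KT}\right).\tag{1}$$
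The same bound holds trivially for $n>T$.

## 4 Performance in Euclidean Space

Our two exponents are:
$$\kappa_d^-:=\frac{d+2-\lceil2\sqrt{d+1}\,\rceil}{2}\quad;\quad\kappa_d^+:=\begin{cases}\kappa_d^-&\text{if } d\le2\text{ or } d+1\text{ is a perfect square,}\\ (d+2-2\sqrt d)/2&\text{otherwise.}\end{cases}$$

### 4.1 Regret

**Theorem 4.1.** *Fix $d$, $C>0$ and $\eta>0$, and run the algorithm with any $\rho>0$. For every $\xi\in[1+T^{-C},2]$, every policy $\boldsymbol y$, and every boundary cover of $\boldsymbol y$ by $N\geq1$ balls with radii in $[T^{-C},1/8]$, we have:*
$$R(\boldsymbol y)\le|\mathcal M|+\tilde{\mathcal O}\left(\left(\rho+\frac{N(\xi-1)^{-\kappa_d^+-\eta}}{\rho}\right)\sqrt{KT}\right).$$

*Proof.* This follows from Theorem 5.1, as shown in Appendix D. $\square$

With $\rho$ tuned to $N$ and $\xi$, the second term is $\tilde{\mathcal O}\big(\sqrt{N(\xi-1)^{-\kappa_d^+-\eta}KT}\big)$.

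### 4.2 Lower Bound

For $d\le2$ both exponents are zero. In every higher dimension, polynomial growth in $1/(\xi-1)$ is unavoidable.

**Theorem 4.2.** *For each $d\ge3$ there exists $c>0$ with the following property. Suppose that:*
$$1<\xi\le1+c\quad;\quad N\ge(\xi-1)^{-\sqrt d/2}/c\quad;\quad T\ge KN(\xi-1)^{-\kappa_d^-}.$$
*Then for every algorithm there exist contexts, losses, a policy $\boldsymbol y$, and a boundary cover of $\boldsymbol y$ by at most $N$ balls, such that $\mathcal M=\emptyset$ and:*
$$R(\boldsymbol y)\ge c\sqrt{N(\xi-1)^{-\kappa_d^-}KT}.$$
*The radii lie in $[1/T,1/8]$ and are within a factor $3$ of each other.*

*Proof.* This follows from Theorem 5.2, as shown in Appendix E. $\square$

### 4.3 Comparison to Hierarchical Nearest Neighbour

Lemma D.7 of Pasteris et al. (TMLR) packs points into a ball at relative separation $\Theta(\xi-1)$. This is the source of the exponent $d$ in their analysis. The table compares the exponents, rounding $\kappa_d^+$ up.

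| $d$ (the exponent in the analysis of HNN) | 2 | 3 | 4 | 5 | 8 | 15 | 24 |
| --- | --- | --- | --- | --- | --- | --- | --- |
| Upper bound $\kappa_d^+$ | 0 | 0.5 | 1 | 1.27 | 2 | 4.5 | 8 |
| Lower bound $\kappa_d^-$ | 0 | 0.5 | 0.5 | 1 | 2 | 4.5 | 8 |

For instance, in dimension $3$ the factor $(\xi-1)^{-3/2}$ in their tuned bound can be reduced to $(\xi-1)^{-1/4-\eta}$, and no power below $1/4$ is possible. This is a comparison of guarantees: we do not claim that their analysis is tight for HNN, which is also far faster than our algorithm.

## 5 Deep Voids

A *void* of a finite set of balls is a bounded connected component of the complement of their union. It is *$\xi$-deep* if it contains a point outside the $\xi$-enlargements of all the balls.

**Theorem 5.1.** *Fix $d$ and $\eta>0$. For all $\xi\in(1,2]$, the number of $\xi$-deep voids of $N$ balls in $\mathbb R^d$ with radii in $[r_{\min},r_{\max}]$ is:*
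$$\mathcal O\left(N(\xi-1)^{-\kappa_d^+-\eta}\ln^{d+3}(2r_{\max}/r_{\min})\right).$$

*Proof.* See Appendix B. $\square$

**Theorem 5.2.** *For each $d\ge3$ there exists $c>0$ such that, whenever $1<\xi\le1+c$ and $N\ge(\xi-1)^{-\sqrt d/2}/c$, some set of at most $N$ balls contained in $\mathcal X$ has at least $cN(\xi-1)^{-\kappa_d^-}$ voids that are $\xi$-deep. The radii lie in $[1/N,1/8]$ and are within a factor $3$ of each other.*

*Proof.* See Appendix C. $\square$

We now outline the proofs. Let $\delta\approx\sqrt{\xi-1}$. For the lower bound we split $\mathbb R^{d+1}$ into $m$ blocks of dimension at most $k$. A product of polytopes, one per block, has about $\delta^{-(k-1)}$ facets, and about $\delta^{-(d+1-m)}$ of its corners protrude through a sphere. Stereographic projection turns facets into balls and protruding corners into voids. The number of voids per ball is largest when $m+k$ is smallest subject to $mk\ge d+1$. This is where $\lceil2\sqrt{d+1}\,\rceil$ comes from.

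For the upper bound we bound the entropy of a random Delaunay simplex belonging to a random void. We reveal a sequence of ellipsoids that approximate the simplex. A volume argument limits the entropy remaining after each. In the other direction, the ellipsoids are chosen so that the vertices encode each of them several times over, and so the entropy of the vertices limits what they reveal. The exact exponent for square $d+1$ also uses the fact that log-determinants grow at approximately integer rates.

## 6 Conclusion

For the covers allowed in Theorem 4.1, we have located the price of a thin margin to within $3/4$ in the exponent in every dimension, and exactly in infinitely many dimensions. The first unresolved dimension is $4$. We do not know whether an efficient algorithm can attain Theorem 4.1, or whether Theorem 5.2 holds for congruent balls.

## A Notation Table

| Symbol | Meaning |
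| --- | --- |
| $N$ | Number of balls |
| $\varepsilon$ | $\xi-1$ |
| $D$ | $d+1$ |
| $\hat v$ | The vector $(1,v)\in\mathbb R^D$, for $v\in\mathbb R^d$ |
| $\Sigma\preceq\Sigma'$ | $\Sigma'-\Sigma$ is positive semidefinite |
| $w\le w'$ | Coordinatewise inequality |
| $\mathcal O_\eta,\ \mathcal O_k$ | The constant also depends on the subscript |

In Appendices B and C, constants without a subscript depend only on $d$.

## B Proof of Theorem 5.1

For the balls $\mathcal B(v_j,r_j)$ define $\pi_j(x):=\|x-v_j\|^2-r_j^2$ and $\pi:=\min_j\pi_j$. The voids are the bounded components of $\{\pi>0\}$.

**Lemma B.1.** *There is a finite family of $d$-simplices with disjoint interiors and vertices among the centres, and a point $z_\sigma$ for each simplex $\sigma$, such that:*

- *Every vertex $v_j$ of $\sigma$ satisfies $\pi_j(z_\sigma)=\pi(z_\sigma)$.*
- *If $p$ lies in a void $U$, then almost every $x$ with $\|x-p\|^2<\pi(p)$ lies in a simplex $\sigma$ with $z_\sigma\in U$ and $\|x-z_\sigma\|^2<\pi(z_\sigma)$.*

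*Moreover, the open balls $\{x:\|x-p\|^2<\pi(p)\}$ are disjoint for points $p$ in different voids.*

*Proof.* The function $f_x(z):=\pi(z)-\|z-x\|^2$ is a minimum of affine functions with gradients $2(x-v_j)$. So $z$ maximises $f_x$ exactly when $x$ lies in:
$$\mathcal C_z:=\operatorname{conv}\{v_j:\pi_j(z)=\pi(z)\},$$
and $z$ is the only maximiser when $x$ is interior to $\mathcal C_z$. There are finitely many such hulls, and the full-dimensional ones therefore have disjoint interiors. Triangulate each of these without new vertices, setting $z_\sigma:=z$ for its simplices.

The set $\{f_x>0\}$ is convex and lies in $\{\pi>0\}$. If it contains $p\in U$ it thus lies in $U$, which gives the last claim. It is then bounded, so $f_x$ has a maximiser $z\in U$, with $f_x(z)>0$. For almost every $x$ the hull $\mathcal C_z$ is full-dimensional. $\square$

When $d=1$ there are fewer than $N$ voids. When $d=2$, Lemma B.1 gives each void its own triangle, and summing angles shows that there are at most $2N$ triangles. From now on assume $d\ge3$.

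**Definition B.2.** Let $\Lambda\in\mathbb N$ and $\delta:=e^{-\Lambda}$. A *$\Lambda$-system* is a finite set $\mathcal P\subseteq\mathbb R^d$ together with a family of $d$-simplices that have disjoint interiors and at most $N$ vertices in total. Each simplex is assigned to one point of $\mathcal P$, and:

- The simplices assigned to $p$ cover almost all of $\mathcal B(p,\delta)$.
- If $\sigma$ is assigned to $p$, its vertices $v_j$ satisfy $\|v_j-p\|\le1/\delta$, and the barycentric coordinates $\mu_j$ of every point of $\sigma\cap\mathcal B(p,\delta)$ satisfy $\sum_j\mu_j\|v_j-p\|^2\le1$.

**Lemma B.3.** *Let $J:=1+\lceil\log_2(r_{\max}^2/(\varepsilon r_{\min}^2))\rceil$, and let $\Lambda$ be the least natural number with $16e^{-2\Lambda}\le\varepsilon/(2J)$. There is a $\Lambda$-system such that the number of $\xi$-deep voids is at most $3^dN+\mathcal O(J^2)|\mathcal P|$.*

*Proof.* Suppose that a void contains a point $p$ with $\pi(p)=\pi_j(p)\ge r_{\max}^2$. Then $\mathcal B(p,\sqrt{\pi(p)})$ contains a ball of radius $r_{\max}$ that lies in $\mathcal B(v_j,3r_{\max})$. By the last claim of Lemma B.1 there are at most $3^dN$ such voids. Discard them.

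For $0\le i\le J$ define $\pi_j^i$ and $\pi^i$ by replacing each $r_j^2$ with $(1+i\varepsilon/J)r_j^2$. Take a remaining deep void and a point witnessing its depth. Let $U^i$ be the component of $\{\pi^i>0\}$ containing that point, and let $m_i$ be the maximum of $\pi^i$ on $U^i$. Then:
$$r_{\max}^2\ge m_0\ge\dots\ge m_J\ge\varepsilon r_{\min}^2,$$
so $m_{i+1}\ge m_i/2$ for some $i<J$. Let $p$ attain $m_{i+1}$ in $U^{i+1}$, and let $\varrho^2$ be the power of two with $4\varrho^2\le m_i<8\varrho^2$. There are $\mathcal O(J^2)$ possible pairs $(i,\varrho)$. Keep the voids with the most common pair and let $\mathcal P$ consist of their points $p$. Rescale space so that $\varrho=\delta$.

Apply Lemma B.1 to $\pi^i$. Assign to $p$ the simplices with $z_\sigma\in U^i$ and $\|z_\sigma-p\|\le4\delta$, and discard unassigned simplices. Since $\pi^i(p)\ge2\delta^2$ and $m_i<8\delta^2$, those assigned to $p$ cover almost all of $\mathcal B(p,\delta)$.

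As $\pi^{i+1}(p)>0$, every vertex $v_j$ of such a simplex satisfies:
$$\begin{aligned}16\delta^2\|v_j-p\|^2&\le\frac{\varepsilon}{2J}\|v_j-p\|^2\le\pi^i_j(p)\\&=\pi^i_j(z_\sigma)-\|z_\sigma-p\|^2+2\langle z_\sigma-p,v_j-p\rangle\\&\le8\delta^2+2\langle z_\sigma-p,v_j-p\rangle.\end{aligned}$$
By Cauchy–Schwarz this forces $\|v_j-p\|\le1/\delta$. Averaging with the barycentric coordinates of a point of $\sigma\cap\mathcal B(p,\delta)$ makes the right-hand side at most $16\delta^2$. This gives the remaining condition. $\square$

It remains to bound $|\mathcal P|$, so fix a non-empty $\Lambda$-system.

**Definition B.4.** Draw $p$ uniformly from $\mathcal P$, and then a point uniformly from $\mathcal B(p,\delta)$. Let $\sigma$ be the simplex assigned to $p$ that contains this point, and let $\omega$ be the fraction of $\mathcal B(p,\delta)$ that it covers. Rename the vertices of $\sigma$ as $v_1,\dots,v_D$ in order of increasing distance from $p$, breaking ties by a fixed rule. Let $l_j$ be the least non-negative integer with $\|v_j-p\|\le e^{l_j}$.

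Definition B.2 gives $0=l_1\le\dots\le l_D\le\Lambda$. Since $\sigma$ determines $p$:
$$\mathsf H(\sigma)=\ln|\mathcal P|+\mathbb E\ln(1/\omega).\tag{2}$$
For an origin-centred ellipsoid $\mathcal E\subseteq\mathbb R^D$, with norm $\|\cdot\|_{\mathcal E}$, define:
$$G(\sigma,\mathcal E):=\ln\operatorname{vol}\mathcal E+\sum_{j\in[D]}\ln\|\hat v_j\|_{\mathcal E}-\ln|\det(\hat v_1,\dots,\hat v_D)|.$$
This quantity is invariant under linear changes of coordinates.

**Lemma B.5.** *If a discrete random variable $X$ determines $\mathcal E$, then $\mathsf H(\sigma\mid X)\le\mathbb E\,G(\sigma,\mathcal E)+\mathcal O(1)$.*

*Proof.* Fix $\mathcal E$. The convex hull of $0$ and the vectors $\hat v_j/\|\hat v_j\|_{\mathcal E}$ occupies a fraction $e^{-G(\sigma,\mathcal E)}/D!$ of $\mathcal E$. These hulls have disjoint interiors for different $\sigma$, so $\sum_\sigma e^{-G(\sigma,\mathcal E)}\le D!$. Apply Gibbs' inequality conditionally on $X$. $\square$

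The next lemma says that vectors with leverage at most $1/k$ encode their ellipsoid $k$ times over.

**Lemma B.6.** *Let $k>0$. On a finite probability space let $b_1,\dots,b_d\in\mathbb R^D$ and $\lambda_1,\dots,\lambda_d\in[e^{-2},1]$ be random, and let $\Sigma:=I+\sum_j\lambda_jb_jb_j^\top$. Suppose that always $\lambda_jb_j^\top\Sigma^{-1}b_j\le1/k$ for all $j$. Then some random variable $X$ on this space determines a matrix $\hat\Sigma$ with $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$, and satisfies:*
$$k\,\mathsf H(X)\le\sum_{j\in[d]}\mathsf I(b_j;X)+\mathcal O_k(1).$$

*Proof.* For $E\subseteq[d]$ let $P(E)$ be the Gram determinant of $(\sqrt{\lambda_j}b_j)_{j\in E}$ divided by $\det\Sigma$. By Cauchy–Binet, $P$ is a probability distribution. Differentiating $\ln\det\Sigma$ in $\ln\lambda_j$ shows that $P(j\in E)=\lambda_jb_j^\top\Sigma^{-1}b_j\le1/k$.

The distributions on subsets of $[d]$ with all marginals at most $1/k$ form a polytope. Writing $P$ as a convex combination of its vertices, we find a vertex $P^*$ such that $P(E)\ge\gamma$ on the support of $P^*$. Here $\gamma>0$ depends only on $d$ and $k$.

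Fix a maximal set of positive definite matrices of which no two are within a factor $2$ of each other, and choose $\hat\Sigma$ from it. By compactness and invariance under congruence, only boundedly many members lie within a given factor of any one matrix.

For $E$ in the support of $P^*$ let $\Sigma_E:=I+\sum_{j\in E}b_jb_j^\top$. Then $\Sigma_E\preceq e^2\Sigma$ and $\det\Sigma_E\ge\gamma\det\Sigma$. Hence the eigenvalues of $\hat\Sigma^{-1/2}\Sigma_E\hat\Sigma^{-1/2}$ lie in $[c,2e^2]$ for some $c=c(d,k)>0$.

Let $X$ consist of $P^*$, $\hat\Sigma$, and the bounded vectors $\hat\Sigma^{-1/2}b_j$ rounded to a grid. Choose the mesh, depending only on $d$ and $k$, so that moving these vectors within their cells changes the above eigenvalues by at most $c/2$.

Now condition on $P^*$ and fix $E$ in its support. Given $X$, draw vectors $b_j'$ independently, each from the conditional law of $b_j$. The matrix $I+\sum_{j\in E}b'_jb_j'^\top$ is within a factor $\mathcal O_k(1)$ of $\hat\Sigma$. So $(b'_j)_{j\in E}$ leaves only $\mathcal O_k(1)$ possibilities for $X$. By conditional independence:
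$$\mathsf H(X)\le\mathsf I\big((b'_j)_{j\in E};X\big)+\mathcal O_k(1)\le\sum_{j\in E}\mathsf I(b_j;X)+\mathcal O_k(1).$$
Averaging over $E\sim P^*$ proves the claim conditionally on $P^*$. To remove the conditioning, note that $\mathsf H(P^*)=\mathcal O_k(1)$, and that $\mathsf I(b_j;X\mid P^*)\le\mathsf I(b_j;X)$ because $X$ determines $P^*$. $\square$

**Definition B.7.** If $D$ is a perfect square let $s:=\sqrt D$ and $\beta:=d/s$. Otherwise let $s:=\sqrt d$ and $\beta:=0$. In both cases let $\alpha:=s-1+d/s$ and $q:=\lceil2s-1\rceil$.

Direct substitution, using $(s-2)^2\ge0$ for the second statement, gives:
$$\beta\le\alpha\le q\le d\quad;\quad2(q-1)\le d+1\quad;\quad\frac{(\alpha-1)^2}4\le(s-1)^2\le d-\beta\tag{3}$$
and:
$$d(d-\alpha)+d-\beta=2d\kappa_d^+.\tag{4}$$

For $k\in[d]$ let $Q_k$ be a point of $e^{l_k}\mathbb Z^d$ nearest to $p$. Define:
$$\mathcal E_k:=\{(t,x):e^{2l_k}t^2+\|x-tQ_k\|^2\le1\}\quad;\quad G_k:=G(\sigma,\mathcal E_k).$$
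Then:
$$\ln\operatorname{vol}\mathcal E_k=-l_k+\mathcal O(1)\quad;\quad\ln\|\hat v_j\|_{\mathcal E_k}=\max(l_k,l_j)+\mathcal O(1).\tag{5}$$

**Definition B.8.** Use the coordinates $(e^{l_q}t,\,x-tQ_q)$, in which $\mathcal E_q$ is the unit ball. Let $u_j$ be $\hat v_j$ normalised to unit length. For $j\in[D]$ define:
$$W_j:=\Lambda+\max(l_q,l_j)-2l_j\in[0,2\Lambda],$$
and let $W:=(W_1,\dots,W_d)$. For $w\in\mathbb R^d$ define:
$$\Sigma(w):=I+\sum_{j\in[d]}e^{2w_j}u_ju_j^\top\quad;\quad S(w):=\sum_{j\in[d]}w_j\quad;\quad L(w):=\tfrac12\ln\det\Sigma(w)$$
$$h(w):=\min\left\{W_D,\,-\tfrac12\ln\left(u_D^\top\Sigma(w)^{-1}u_D\right)\right\}\quad;\quad g(w):=S(w)-L(w)+h(w).$$
For $k\in(0,q]$ let $w(k)$ maximise $S(w)-kL(w)$ over $w\le W$, and let $F(k)$ be the maximum. We write $S_k,L_k,h_k,g_k$ for values at $w(k)$, and $S^*,L^*,h^*,g^*$ for values at $W$.

The functions $L$ and $h$ are non-negative and non-decreasing, and the maximum exists because $L\ge0$. The ellipsoid $\mathcal E(w):=\{u:u^\top\Sigma(w)^{-1}u\le1\}$ contains $e^{h(w)}u_D$, and contains $e^{w_j}u_j$ for all $j\in[d]$. Hence:
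$$G(\sigma,\mathcal E(w))\le G_q-g(w).\tag{6}$$
The *leverage* of $j$ is $c_j(w):=\partial L/\partial w_j=e^{2w_j}u_j^\top\Sigma(w)^{-1}u_j$.

**Lemma B.9.** *The following hold.*

1. *Let $t\ge0$ and suppose $w'_j\le w_j+t$ for all $j$. Then $h(w')\le h(w)+t$, and $c_j(w')\ge c_j(w)$ whenever $w'_j=w_j+t$.*
2. *We have $c_j(w(k))\le1/k$, with equality if $w_j(k)<W_j$.*
3. *If $k<k'$ then $w(k)\ge w(k')$.*
4. *The coordinates of $w(k)$, and the values of $S,L,h$ at $w(k)$ and $W$, are $\mathcal O(\Lambda)$ in absolute value. Also $F(k)\ge F(q)\ge-\mathcal O(1)$.*

*Proof.* Item 1 follows from $\Sigma(w')\preceq e^{2t}\Sigma(w)$. Item 2 is the first order optimality condition.

If Item 3 fails, choose $j$ maximising $w_j(k')-w_j(k)>0$. Then $w_j(k)<W_j$, so Items 1 and 2 give the contradiction $1/k'\ge c_j(w(k'))\ge c_j(w(k))=1/k$.

For Item 4, either $w_j(k)=W_j$ or $e^{2w_j(k)}\ge c_j(w(k))\ge1/q$, which gives the first claim. Finally $F$ is non-increasing, and $F(q)\ge-qL(0)$. $\square$

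Fix $\eta>0$ with $1/\eta\in\mathbb N$, and let $\mathcal K:=\{\eta,2\eta,\dots,q\}$.

**Lemma B.10.** *We have:*
$$d\,\mathsf H(\sigma)\le d\ln N+\mathbb E\left[\sum_{k=q+1}^d(G_k-G_q)+dG_q-\eta\sum_{k\in\mathcal K}g_k\right]+\mathcal O_\eta(\ln(1+\Lambda)).$$

*Proof.* Let $Z$ list the integers $l_j$, and the integers $\lceil w_j(k)\rceil$ for $k\in\mathcal K$. Then $\mathsf H(Z)=\mathcal O_\eta(\ln(1+\Lambda))$. After $Z$ we reveal a sequence of functions of $\sigma$:
$$Q_d,\ Q_{d-1},\ \dots,\ Q_q,\ X_q,\ X_{q-\eta},\ \dots,\ X_\eta.$$
Here $X_k$ is given by Lemma B.6, applied conditionally on everything revealed before it, with $b_j:=e^{\lceil w_j(k)\rceil}u_j$ and $\Sigma:=\Sigma(w(k))$. Lemma B.9 supplies the leverage hypothesis.

Let $Y_i$ be the $i$-th variable in this sequence, let $k_i$ be its displayed subscript, and let $\mathcal F_i:=(Z,Y_1,\dots,Y_i)$. We claim that:
$$k_i\,\mathsf H(Y_i\mid\mathcal F_{i-1})\le\sum_{j\in[d]}\mathsf I(v_j;Y_i\mid\mathcal F_{i-1})+\mathcal O_\eta(1).$$
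For $Q_k$ this holds because, given $Z$, each of $v_1,\dots,v_k$ determines $Q_k$ up to $\mathcal O(1)$ possibilities. For $X_k$ it holds because, given $Z$ and $Q_q$, the vector $b_j$ is a function of $v_j$.

Sum over $i$. By the chain rule the right-hand side is at most $d\ln N+\mathcal O_\eta(1)$. On the left use $\mathsf H(Y_i\mid\mathcal F_{i-1})=\mathsf H(\sigma\mid\mathcal F_{i-1})-\mathsf H(\sigma\mid\mathcal F_i)$ to obtain:
$$d\,\mathsf H(\sigma\mid Z)-\sum_i(k_i-k_{i+1})\,\mathsf H(\sigma\mid\mathcal F_i),$$
where the last $k_{i+1}$ is zero. The coefficient $k_i-k_{i+1}$ is $1$ at $Q_k$ for $k>q$, is $0$ at $Q_q$, and is $\eta$ at each $X_k$.

By Lemma B.5 the entropy remaining after $Q_k$ is at most $\mathbb EG_k+\mathcal O(1)$. After $X_k$ the ellipsoid $\mathcal E(w(k))$ is known up to a constant factor, so by (6) the remaining entropy is at most $\mathbb E[G_q-g_k]+\mathcal O(1)$. Substituting gives the result. $\square$

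**Lemma B.11.** *We have $G_q\le g^*+\ln(1/\omega)+\mathcal O(1)$.*

*Proof.* Let $A$ be the matrix with columns $e^{W_j}u_j$ for $j\in[D]$, and let $\Pi$ be the image of the unit ball under $A$. The rank one determinant formula gives $\frac12\ln\det(I+AA^\top)\ge L^*+W_D-h^*$. Also $\ln|\det A|=S^*+W_D-G_q+\mathcal O(1)$. Therefore:
$$G_q-g^*\le\ln\frac{\operatorname{vol}(\Pi+\mathcal E_q)}{\operatorname{vol}\Pi}+\mathcal O(1)\le\ln\frac{\operatorname{vol}(\Pi+\mathcal E_1)}{\operatorname{vol}\Pi}+\mathcal O(1).$$
The last step uses $\mathcal E_q\subseteq\mathcal O(1)\mathcal E_1$, which holds since $\|Q_q-Q_1\|=\mathcal O(e^{l_q})$.

Return to the original coordinates and consider:
$$\Gamma:=\{t\hat x:x\in\sigma\cap\mathcal B(p,\delta),\ 1/\delta-1\le t\le1/\delta\}.$$
This set has volume $\Omega(\omega)$ and lies in a translate of $\mathcal O(1)\mathcal E_1$. By Definition B.2 the barycentric coordinates of $x$ satisfy $\mu_j\le e^{2-2l_j}$. So (5) gives $t\mu_j\|\hat v_j\|_{\mathcal E_q}=\mathcal O(e^{W_j})$, and hence $\Gamma\subseteq\mathcal O(1)\Pi$.

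Apply a volume preserving linear map that takes $\mathcal E_1$ to the unit ball, and let $\tau_1,\dots,\tau_D$ be the resulting semi-axes of $\Pi$. The two inclusions give $\omega=\mathcal O(\prod_i\min(1,\tau_i))$, whilst the volume ratio above is $\mathcal O(\prod_i\max(1,1/\tau_i))$. The result follows. $\square$

**Lemma B.12.** *Suppose that $s$ is an integer, $k<s$, and $w(k)\le w\le W$. Then:*
$$s\,(L(w)-L_k)\ge S(w)-S_k+\|w-w(k)\|_\infty-\mathcal O_k(1).$$

*Proof.* By Cauchy–Binet, $L$ is within $\mathcal O(1)$ of:
$$\bar L(w'):=\max_{E\subseteq[d]}\left(\sum_{j\in E}w'_j+\tfrac12\ln\det\operatorname{Gram}(u_j:j\in E)\right).$$
Move from $w(k)$ to $w$ by raising every coordinate at unit speed until it reaches its target. This takes time $\|w-w(k)\|_\infty$. The path splits into $\mathcal O(1)$ pieces, on each of which the moving coordinates form a fixed set and $\bar L$ has a fixed integer slope.

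Consider a piece of duration $\tau$, with $n\ge1$ moving coordinates and slope $r$. Along it $L$ increases by $r\tau+\mathcal O(1)$. By Items 1 and 2 of Lemma B.9 each moving coordinate has leverage at least $1/k$, so the increase is also at least $n\tau/k$.

If $sr\le n$ then $(1/k-1/s)\tau=\mathcal O(1)$, so $\tau=\mathcal O_k(1)$. Otherwise $sr\ge n+1$ by integrality. In both cases $s$ times the increase of $L$ is at least $(n+1)\tau-\mathcal O_k(1)$. Sum over the pieces. $\square$

**Lemma B.13.** *We have:*
$$\eta\sum_{k\in\mathcal K}g_k\ge\alpha S^*-dL^*+\beta h^*-\mathcal O(\eta\Lambda)-\mathcal O_\eta(1).$$

*Proof.* In this proof $k$ ranges over $\mathcal K$, and $\gtrsim$ denotes an inequality up to the stated additive error. Let $\phi_k:=S_k-sL_k+h_k$, so that $g_k=(s-1)L_k+\phi_k$.

For $k<q$, testing with $w(k)$ gives $F(k+\eta)\ge F(k)-\eta L_k$. Hence:
$$\eta\sum_kL_k\ge F(\eta)-F(q)\gtrsim S^*-F(q).$$
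For $k\ge s$ we have $\phi_k\ge F(k)\ge F(q)$. As $q-s\ge s-1$ and $F(q)\ge-\mathcal O(1)$, this gives $\eta\sum_{k\ge s}\phi_k\gtrsim(s-1)F(q)$. Combining:
$$\eta\sum_kg_k\gtrsim(s-1)S^*+\eta\sum_{k<s}\phi_k.\tag{7}$$

First suppose that $D$ is not a perfect square. For $k<s$ we have $S_k-kL_k\ge S^*-kL^*$ and $L_k\le L^*$, so $\phi_k\ge S^*-sL^*$. Then (7) gives $(2s-1)S^*-s^2L^*$, as required.

Now suppose that $D=s^2$. For $k\le\beta$, Lemma B.12 with $w=W$, together with Item 1 of Lemma B.9, gives:
$$\phi_k\gtrsim S^*-sL^*+h^*.$$
For $\beta<k<s$ let $k':=s-\eta$, so that $w(k')\le w(k)$. Lemma B.12 at $k'$, followed by the optimality of $w(k)$, gives:
$$s(L_k-L_{k'})+\mathcal O_\eta(1)\ge\left(1+\frac1d\right)(S_k-S_{k'})\ge\frac{sk}{\beta}(L_k-L_{k'}).$$
Since $k>\beta$ and $\mathcal K$ is finite, $L_k-L_{k'}=\mathcal O_\eta(1)$. So $\phi_k\gtrsim S_{k'}-sL_{k'}=F(k')-\eta L_{k'}\gtrsim0$.

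Now (7) gives $(s-1)S^*+\beta(S^*-sL^*+h^*)$. This is the claim, since $s\beta=d$. $\square$

**Lemma B.14.** *We have $\ln|\mathcal P|\le\ln N+2\kappa_d^+\Lambda+\mathcal O(\eta\Lambda)+\mathcal O_\eta(1)$.*

*Proof.* Substitute (2) and Lemmas B.11 and B.13 into Lemma B.10. The terms in $\omega$ and $L^*$ cancel, leaving:
$$d\ln\frac{|\mathcal P|}{N}\le\mathbb E\left[\sum_{k=q+1}^d(G_k-G_q)+(d-\alpha)S^*+(d-\beta)h^*\right]+\mathcal O(\eta\Lambda)+\mathcal O_\eta(1).$$
For $l\in[0,\Lambda]$ let $n=n(l)$ be the number of $j\in[d]$ with $l_j<l$. By (5), $G_k-G_q=\int_{l_q}^{l_k}(n-1)\,\mathrm dl+\mathcal O(1)$ for $k>q$. This and the definition of $W_j$ give:
$$\sum_{k=q+1}^d(G_k-G_q)=\int_0^\Lambda[\![n\ge q]\!](d-n)(n-1)\,\mathrm dl+\mathcal O(1)$$
$$S^*=\int_0^\Lambda n\,(1+[\![n<q]\!])\,\mathrm dl\quad;\quad h^*\le\Lambda-l_D\le\int_0^\Lambda[\![n=d]\!]\,\mathrm dl.$$
By (4) it suffices to show that the combined integrand is at most $d(d-\alpha)+d-\beta$. We use (3) in three cases.

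- If $n=d$ there is equality.
- If $q\le n<d$, write $i:=d-n$. The integrand is $d(d-\alpha)+i(\alpha-1-i)$, and the last term is at most $(\alpha-1)^2/4\le d-\beta$.
- If $n<q$, the integrand is $2n(d-\alpha)\le(d+1)(d-\alpha)$, and $d-\alpha\le d-\beta$. $\square$

Since $\eta$ can be arbitrarily small, $|\mathcal P|=\mathcal O_\eta(N\delta^{-2\kappa_d^+-\eta})$ for every $\eta\in(0,1]$. In Lemma B.3 we have $\delta^{-2}=\mathcal O(J/\varepsilon)$ and $J=\mathcal O(\ln(2r_{\max}/r_{\min})\ln(2/\varepsilon))$. Absorbing the powers of $\ln(2/\varepsilon)$ into $\varepsilon^{-\eta/2}$ proves Theorem 5.1. $\blacksquare$

## C Proof of Theorem 5.2

Let $m\le k$ be the integers that differ by at most one and sum to $\lceil2\sqrt D\,\rceil$. Since $D\ge4$, we have $m\ge2$, $\ 2m\le D\le mk$, and $k-1\le\sqrt d$. Write $\mathbb R^D=\mathbb R^{k_1}\times\dots\times\mathbb R^{k_m}$ with $2\le k_i\le k$. We first work on the sphere:
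$$\mathcal S:=\Big\{(X_1,\dots,X_m):\sum_i\|X_i\|^2=m\Big\}.$$
Let $\gamma:=1/(20m)$, let $\delta>0$ be small, and let $b:=1-(1-\gamma)\delta^2/2$.

**Definition C.1.** Let $\mathcal Z_i$ be a maximal $4\delta$-separated set of unit vectors in $\mathbb R^{k_i}$ with first coordinate at least $1/2$. Among the unit vectors with non-negative first coordinate and distance at least $\delta$ from $\mathcal Z_i$, let $\mathcal N_i$ be a maximal $\gamma\delta$-separated set. For each $i\in[m]$ and $\theta\in\mathcal N_i$ take the *cap* $\{X\in\mathcal S:\langle\theta,X_i\rangle\ge b\}$.

There are $\mathcal O(\delta^{-(k-1)})$ caps. The set $\mathcal Z:=\prod_i\mathcal Z_i\subseteq\mathcal S$ has $\Omega(\delta^{-(D-m)})$ points. Every $p\in\mathcal Z$ and $\theta\in\mathcal N_i$ satisfy:
$$b-\langle\theta,p_i\rangle\ge\gamma\delta^2/2.\tag{8}$$
Let $o\in\mathcal S$ be the point all of whose blocks equal $(-1,0,\dots,0)$.

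**Lemma C.2.** *The points of $\mathcal Z$ lie in distinct components of the complement of the caps. None of these components has $o$ in its closure.*

*Proof.* Fix $p\in\mathcal Z$. Let $\mathcal C_i$ be the open cone of non-zero vectors whose direction is at distance less than $\delta$ from $p_i$. The products $\prod_i\mathcal C_i$ are disjoint for different $p$, and their closures avoid $o$. So it suffices to show that every $X\in\mathcal S$ on the boundary of this product lies in a cap. Suppose that $X$ does not.

Every unit vector at distance exactly $\delta$ from $p_i$ is within $\gamma\delta$ of $\mathcal N_i$. Hence every unit vector in the closure of $\mathcal C_i$ is within $(1+\gamma)\delta$ of $\mathcal N_i$. For all $i$ we therefore have:
$$\|X_i\|\le\frac{b}{1-(1+\gamma)^2\delta^2/2}\le1+2\gamma\delta^2.$$
At least one block lies on the boundary of its cone, and this block satisfies:
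$$\|X_i\|\le\frac b{1-\gamma^2\delta^2/2}\le1-\delta^2/3.$$
So $\sum_i\|X_i\|^2\le m+5m\gamma\delta^2-\delta^2/3<m$, a contradiction. $\square$

Rotate so that $o=(0,\dots,0,\sqrt m)$, and parameterise $\mathcal S\setminus\{o\}$ by:
$$X(z):=\sqrt m\,\frac{(2z,\ \|z\|^2-1)}{\|z\|^2+1}\quad;\quad z\in\mathbb R^d.$$
A cap is a set $\{f\le0\}$, where $f(X)=b-\langle u,X\rangle$ for a unit vector $u=(u',u'')\in\mathbb R^d\times\mathbb R$. By Definition C.1, $f(o)\in[b,b+1]$. Expanding gives:
$$(1+\|z\|^2)f(X(z))=f(o)\left(\|z-v\|^2-r^2\right)\quad\text{with}\quad v:=\frac{\sqrt m\,u'}{f(o)}\quad;\quad r:=\frac{\sqrt{m-b^2}}{f(o)}.$$
So the caps become balls with bounded centres, whose radii are $\Theta(1)$ and within a factor $3$ of each other. By Lemma C.2 the points of $\mathcal Z$ map into distinct voids. By (8) their images satisfy $\|z-v\|^2-r^2\ge\gamma\delta^2/4$ for every ball. These voids are therefore $\xi$-deep when $\delta$ is a large enough constant multiple of $\sqrt\varepsilon$.

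The hypothesis on $N$ allows $\Theta(N\delta^{k-1})$ copies of this configuration, with at most $N$ balls in total. Scale each copy by a small constant multiple of $N^{-1/d}$, and place the copies in $\mathcal X$ with disjoint convex hulls. As $N$ exceeds a large constant, the radii lie in $[1/N,1/8]$. The number of deep voids is:
$$\Omega\left(N\delta^{-(d+2-m-k)}\right)=\Omega\left(N\varepsilon^{-\kappa_d^-}\right).\qquad\blacksquare$$

## D Proof of Theorem 4.1

The boundary of $\mathcal X$ can help to separate regions with different actions, although it carries no margin. We first replace it with balls. Call a context *free* if its trial is not in $\mathcal M$.

**Lemma D.1.** *There are $\mathcal O(N)$ balls, with centres in $\mathcal B(0,4)$ and radii in $[T^{-C}/40,\,2/3]$, such that every free context lies in a void and outside all the $(1+\varepsilon/6)$-enlargements. Free contexts in the same void have the same action under $\boldsymbol y$.*

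*Proof.* Start with the balls of the cover that meet $\mathcal X$. For such a ball $\mathcal B(v,r)$ with $\|v\|\ge1/4$, let:
$$\lambda:=\frac1{4(\|v\|^2-r^2)}\le\frac{16}3.$$
Its image under the inversion $\iota(z):=z/(4\|z\|^2)$ is $\mathcal B(\lambda v,\lambda r)$, and:
$$\|z-\lambda v\|^2-\lambda^2r^2=\lambda\left(\|z-v\|^2-r^2\right)+(\lambda-1)\left(1/4-\|z\|^2\right).\tag{9}$$
Add this image whenever $\lambda\ge1$. Also add $\mathcal O(1)$ balls of radius $1/40$ that are centred on, and cover, the sphere $\|z\|=3/5$.

At a free context, and for $\lambda\ge1$, the quantity (9) exceeds $2\lambda\varepsilon r^2\ge\frac38\varepsilon(\lambda r)^2$. This gives the claim about enlargements for the images, and it is immediate for the other balls. The component of a free context lies in $\{\|z\|<3/5\}$, so it is a void.

Take an uncovered point $z$ with $1/2<\|z\|<3/5$, and suppose that $\iota(z)$ lies in a ball $\mathcal B(v,r)$ of the cover. Since $\|\iota(z)\|>3/8$ we have $\|v\|>1/4$, so $z\in\mathcal B(\lambda v,\lambda r)$. If $\lambda\ge1$ this ball was added. If $\lambda<1$ then (9) gives $z\in\mathcal B(v,r)$. Both contradict the choice of $z$.

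Now join two free contexts by a path in their common void, and apply $\iota$ to the parts of it outside $\mathcal X$. The result is a path in $\mathcal X$ that avoids the cover, so $\tilde y$ is constant along it. $\square$

Transfer these balls to Learner's coordinates. By the choice of $\zeta$, each ball is contained in a grid ball whose $(1+\varepsilon/20)$-enlargement lies inside the original's $(1+\varepsilon/12)$-enlargement. Every free context thus lies in a $(1+\varepsilon/20)$-deep void of the grid balls. It is at distance $\Omega(T^{-2C})$ from these balls, so its void contains a grid point. Free contexts in the same void still share an action.

Form an expert from the grid balls and one suitably labelled grid point in each of these voids. It agrees with $\boldsymbol y$ outside $\mathcal M$, so its cumulative loss exceeds that of $\boldsymbol y$ by at most $|\mathcal M|$. By Theorem 5.1 its size is $\tilde{\mathcal O}(N\varepsilon^{-\kappa_d^+-\eta})$. The result follows from (1). $\blacksquare$

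## E Proof of Theorem 4.2

Take the balls of Theorem 5.2, and choose $V=\Theta(N\varepsilon^{-\kappa_d^-})$ deep voids with $V\le T/K$. From each, choose a point outside all the $\xi$-enlargements. Present each point as the context for a block of $n:=\lfloor T/V\rfloor\ge K$ trials. Any remaining trials repeat the first point with zero losses. Then $\mathcal M=\emptyset$.

By Theorem 5.1 of Auer et al. (2002), there is a distribution on loss sequences of length $n$ under which every algorithm has expected regret $\Omega(\sqrt{Kn})$ against the best fixed action. Draw the losses of the blocks independently from this distribution, and let $\boldsymbol y$ play the best action in each block. By independence the bound applies to every block. So for some realisation of the losses:
$$R(\boldsymbol y)=\Omega(V\sqrt{Kn})=\Omega(\sqrt{VKT}).$$
Finally, extend $\boldsymbol y$ to be constant on each chosen void and equal to $1$ elsewhere. This extension is locally constant outside the balls, so they form a boundary cover of $\boldsymbol y$. $\blacksquare$
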